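\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tN}{\tilde N}
\newcommand{\tn}{\tilde n}

\title{\bf Sharp Sample Complexity of Inference\\ for the Best-Performing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that several algorithms compete over $n$ datasets, and that the winner of each dataset is recorded. We would like to report a short list that contains the algorithm with the highest win probability, with confidence $1-\delta$. This is the subset selection problem for multinomial distributions. In this work we determine how many datasets are needed for a list of $k$ candidates. The answer is an explicit quantity $n_k^*(p,\delta)$. As $\delta\to0$ it is sharp up to factors $1+o(1)$ in the sample size and the list size, uniformly over all $k$ and all distributions $p$ on finite or countable alphabets. The lower bound holds for every valid scheme, including schemes designed for the particular $p$. We also give a single scheme, which knows neither $p$, nor $k$, nor the alphabet size, and needs asymptotically at most $\big(1+\sqrt{\log k/\log(1/\delta)}\big)^2$ times as many datasets. No scheme guarantees a smaller factor. Hence, not knowing $p$ is asymptotically free precisely when $\log k=o(\log(1/\delta))$.
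\end{abstract}

\section{Introduction}

A comparative study runs many algorithms on a benchmark of datasets and asks which one is most likely to win on the next dataset. The data seldom single out one algorithm, so it is natural to report a set of candidates that contains the best one with high confidence. \citet{painsky2025} cast this task as multinomial subset selection, with the goal of making the set as small as possible. He also asked how many datasets are needed to identify a single winner, and pointed to the regime of large samples and large alphabets as an open challenge.

The optimality results for this problem are mostly of two kinds. The first concerns the worst-case width of a selection threshold. It does not say how small the set can be for a given distribution. The second fixes the distribution and lets the error probability $\delta$ tend to zero. It gives an exact constant, but it treats the number of algorithms as negligible. When there are many algorithms, the resulting sample size may be too small by an arbitrarily large factor, because some inferior algorithm will look good by chance.

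Our contribution has three parts. First, we find the sample complexity of a confidence set of size $k$, including its leading constant, uniformly over all distributions and all $k$. It is obtained from the classical Kullback--Leibler formula by one substitution: the $(k+1)^{th}$ largest probability is replaced by an expected maximum of empirical frequencies. Second, we introduce a simple scheme with finite-sample coverage. It discards the symbols ranked below the top $k$ when the square root of a log-likelihood ratio exceeds approximately
$$\sqrt{\log(1/\delta)}+\sqrt{\log k}.$$
For short lists, this scheme performs asymptotically as well as the best scheme designed for the true distribution. Third, we show that for long lists no scheme can do so, and that our scheme attains the smallest possible worst-case loss.

We emphasize that our interest is in the statistical limits of the problem. The underlying bounds hold for every sample size, but they become sharp at high confidence, and we do not optimize their lower-order constants.

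\section{Related Work}

Multinomial subset selection goes back to \citet{gupta1967}, who retain the symbols whose counts are within a fixed distance of the largest count. Minimax properties were studied by \citet{berger1980}. \citet{painsky2025} lets the distance depend on the sample, by refining the infinity-norm bounds of \citet{kontorovich2025}. His lower bound concerns the width of a threshold when the two leading symbols are nearly tied, and matches up to constants. \citet{painsky2026} extends the approach to dependent binomials, again with a worst-case lower bound for threshold schemes. Our lower bound concerns the size of the set, and applies to every scheme and every distribution.

For sets of size one, \citet{hung2019} prove that an unadjusted two-sided test of the winner against the runner-up is valid for any number of symbols. \citet{nettleton2009} tests whether a prespecified cell is the most probable one. For general mean vectors, confidence sets for the best coordinate are studied by \citet{futschik1995}, \citet{zhang2024} and \citet{kim2025}. The last work obtains a locally minimax separation rate, which depends on the logarithm of the number of confusable coordinates. It determines the order of the separation over a class of distributions, rather than a constant at each distribution.

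Exact constants are known in the sequential setting, following \citet{chernoff1959}. \citet{shah2020} give a Kullback--Leibler lower bound for identifying the most probable symbol. \citet{jain2022} attain it as $\delta\to0$ for each fixed distribution on a finite alphabet, using a union bound over the alphabet. \citet{ota2026} certify a prespecified symbol on a countable alphabet, and leave a gap between their bounds when the largest probability is small. In the bandit literature, \citet{simchowitz2017} show that limits taken at a fixed instance can miss important effects of the number of candidates. Our formula accounts for these effects in the multinomial problem and keeps the exact constant.

Our proofs borrow several ideas. The test statistic is the likelihood ratio for the tree order of order-restricted inference \citep{robertson1988}. We condition on the identity of the leading symbols, as in \citet{hung2019}. The construction in Theorem \ref{price} hides a few large means among many, as in sparse signal detection \citep{ingster1997,donoho2004}.

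\section{Definitions and Problem Statement}

Let $\X$ be a finite or countable alphabet of size $A$, and let $X^n=X_1,\dots,X_n$ be independent draws from a distribution $p$ over $\X$. In our application, $X_i$ is the algorithm that wins the $i^{th}$ dataset. Let $N_u$ be the number of appearances of $u$ in the sample, and write $N=(N_u)_{u\in\X}$. The sorted counts are $N_{[1]}\geq N_{[2]}\geq\dots$, with $N_{[i]}=0$ for $i>A$. A \textit{mode} is a symbol of maximal probability. Throughout, $L=\log(1/\delta)$.

A \textit{scheme} $\CC$ maps $X^n$, and possibly independent randomness, to a subset of $\X$. It is \textit{$\delta$-valid} if
\begin{align}\label{valid}
\P_q(s\in\CC(X^n))\geq1-\delta\quad\text{for every distribution $q$ over $\X$ and every mode $s$ of $q$}.
\end{align}
It is equivalent to require (\ref{valid}) only when the mode is unique, since we may move an arbitrarily small mass to $s$. Given $p$ and $1\leq k<A$, we ask for the sample size at which a valid scheme can return at most $k$ symbols. A scheme may be designed for this particular $p$, provided that it remains valid for all $q$.

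We need two definitions. Let $D(x,c)=x\log(x/c)-x+c$ be the Poisson divergence, and let $D_+(x,c)=D(\max\{x,c\},c)$ and $D_-(x,c)=D(\min\{x,c\},c)$. For a nonnegative summable vector $x$ and a number $y\geq0$, put
\begin{align}\label{Z}
Z(x;y)=\inf_{c>0}\Big\{D_-(y,c)+\sum_uD_+(x_u,c)\Big\}.
\end{align}
This is the cost of raising $y$, and lowering the largest entries of $x$, to a common level. In particular, $Z(N;N_u)$ is the log-likelihood ratio against the hypothesis that $u$ is a mode, and $Z(p;p_u)$ is the Kullback--Leibler distance from $p$ to that hypothesis. The classical prediction for the sample size is therefore $L/Z(p;p_{k+1})$. Here and below we label the symbols so that $p_1\geq p_2\geq\dots$. (If the support is infinite, symbols of probability zero are regarded as ranked last.)

The second definition corrects this prediction. Take every $(k+1)^{th}$ symbol, and consider the expected largest count among them:
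\begin{align}\label{nstar}
\nu_k(n)=\E\max_{i\geq1}N_{i(k+1)},\qquad z_k(n)=Z(np;\nu_k(n)),\qquad n_k^*(p,\delta)=\min\{n\;|\;z_k(n)\geq L\}.
\end{align}
Intuitively, $\nu_k(n)$ is the count that a scheme must be able to reject in order to get down to $k$ candidates. The ratio $\nu_k(n)/n$ decreases to $p_{k+1}$, so $n_k^*$ is finite if and only if $p_{k+1}<p_1$.

\section{Main Results}

We begin with the proposed scheme. Define the thresholds
\begin{align}\label{tau}
\tau_k(\delta)=\sqrt{\log\frac{3\log_2^2(8k)}{\delta}}+\sqrt{\log(2k)}+\frac72,
\end{align}
and let
\begin{align}\label{scheme}
\hat k=\min\Big\{k\geq1\;\Big|\;\sqrt{Z(N;N_{[k+1]})}\geq\tau_k(\delta)\Big\},\qquad
\I_\delta(X^n)=\{u\;|\;N_u>N_{[\hat k+1]}\}.
\end{align}
If no such $k$ exists, we set $\I_\delta(X^n)=\X$. Thus, the scheme reports at most $\hat k$ of the most frequent symbols. It has no tuning parameters and does not use $A$.

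\begin{theorem}\label{coverage}
The scheme $\I_\delta$ is $\delta$-valid for every $n$, every $\delta\in(0,1)$ and every finite or countable alphabet.
\end{theorem}

The proof is in Section \ref{proof coverage}. It shows that under Poisson sampling, the leading counts contribute at most independent exponential variables to the statistic, however many symbols lie below them.

\subsection{Asymptotic Regime}

Our main theorem describes the high-confidence regime. Its constants are universal, so $p$, $A$ and $k$ may vary with $\delta$ in any way. Denote
$$\kappa_{k,\delta}=\left(1+\sqrt{\frac{\log k}{\log(1/\delta)}}\right)^2.$$

\begin{theorem}\label{main}
There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $\epsilon\in(0,1)$ and $\epsilon^2\log(1/\delta)\geq C_0$, and put $\eta=\delta^{c_0\epsilon^2}$. Let $p$ be any distribution over $\X$, let $1\leq k<A$, and write $n_k^*=n_k^*(p,\delta)$.
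\begin{enumerate}[(i)]
\item If $n\leq(1-\epsilon)n_k^*$, then every $\delta$-valid scheme satisfies
$$\P\big(|\CC(X^n)|>(1-\eta)(k+1)\big)\geq1-\eta\qquad\text{and}\qquad\E|\CC(X^n)|\geq(1-\eta)(k+1).$$
\item If $n\geq(1+\epsilon)n_k^*$, then some $\delta$-valid scheme satisfies $\P\big(|\CC(X^n)|\leq(1+\eta)k\big)\geq1-\eta$.
\item If $n\geq(1+\epsilon)\kappa_{k,\delta}\,n_k^*$, then the scheme (\ref{scheme}) satisfies $\P\big(|\I_\delta(X^n)|\leq(1+\eta)k\big)\geq1-\eta$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) identify the sample complexity. The scheme in (ii) depends on $p$, and part (iii) bounds the price of not knowing it. Theorem \ref{price} below shows that the factor $\kappa_{k,\delta}$ cannot be reduced. When $\log k=o(\log(1/\delta))$, this factor tends to one and the slack in the set size disappears.

\begin{corollary}\label{small k}
Assume that $p_{k+1}<p_1$. Let $n_k^{\rm opt}(p,\delta)$ be the smallest $n$ for which some $\delta$-valid scheme returns at most $k$ symbols with probability at least $1/2$. If $\log(k+1)/\log(1/\delta)$ is below a universal constant, then
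$$n_k^{\rm opt}(p,\delta)=\left(1+O\left(\sqrt{\frac{\log(k+1)}{\log(1/\delta)}}\right)\right)n_k^*(p,\delta),$$
with a universal implied constant. The scheme $\I_\delta$ returns at most $k$ symbols with probability at least $1/2$, for all $n$ beyond a sample size of the same form.
\end{corollary}

We may also compare our scheme with the smallest possible expected size, which is the objective of \citet{painsky2025}.

\begin{corollary}\label{expected}
Let $\epsilon,\delta,\eta$ be as in Theorem \ref{main}. Suppose that some $\delta$-valid scheme has $\E|\CC(X^n)|=K<\infty$ under $p$, and put $k=\lfloor K/(1-\eta)\rfloor$. Then, for every $n'\geq\frac{1+\epsilon}{1-\epsilon}\kappa_{k,\delta}\,n$,
$$\P\left(|\I_\delta(X^{n'})|\leq\frac{1+\eta}{1-\eta}K\right)\geq1-\eta.$$
\end{corollary}

Theorem \ref{main} and its corollaries are proved in Section \ref{proof main}.

\subsection{Finite Sample Regime}

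The upper bounds above follow from an inequality that holds for all $n$ and $\delta$. Its proof is in Section \ref{proof upper}.

\begin{theorem}\label{upper}
Let $1\leq k<A$ and $0\leq j\leq k$ be integers, and let $t\geq1$. Put $\beta=3\frac{k+1}{j+1}e^{-t^2}$.
\begin{enumerate}[(i)]
\item With probability at least $1-\beta$,
$$\sqrt{Z(N;N_{[k+j+1]})}\geq\sqrt{z_k(n)}-4t.$$
In particular, if $\sqrt{z_k(n)}\geq\tau_{k+j}(\delta)+4t$, then $\P(|\I_\delta(X^n)|\leq k+j)\geq1-\beta$.
\item If $\sqrt{z_k(n)}\geq\sqrt L+4t$, then some $\delta$-valid scheme satisfies $\P(|\CC(X^n)|\leq k+j)\geq1-\beta$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}

Our first lower bound is a converse to Theorem \ref{upper}(ii). It does not assume that the scheme thresholds the counts, or that it treats the symbols symmetrically.

\begin{theorem}\label{lower}
Let $1\leq k<A$ and $t\geq1$. If $\sqrt{z_k(n)}\leq\sqrt L-8t$, then every $\delta$-valid scheme satisfies
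$$\E\big(k+1-|\CC(X^n)|\big)_+\leq5(k+1)e^{-t^2}.$$
\end{theorem}

The proof, in Section \ref{proof lower}, splits the symbols into $k+1$ classes. A set of size $k$ must miss a whole class. We show that discarding a class is as hard as discarding one symbol whose mean count equals the expected \textit{maximal} count of the class. The usual change of measure at a single symbol only gives the largest \textit{mean} count of the class.

The second lower bound shows that $\kappa_{k,\delta}$ is the exact price of adaptation. The price is incurred even if $p$ is known up to a relabeling of the symbols, and even if we settle for $2k$ candidates.

\begin{theorem}\label{price}
For every $\epsilon\in(0,1)$ there are $k_0$ and $\delta_0>0$ such that the following holds for all $k\geq k_0$, $\delta\leq\delta_0$ and $A\geq4k$. There are a distribution $p$ and a sample size
$$n\geq(1-\epsilon)\kappa_{k,\delta}\,n_k^*(p,\delta)$$
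such that every $\delta$-valid scheme has $\P(|\CC(X^n)|\leq2k)\leq\epsilon$ under some relabeling of $p$.
\end{theorem}

The proof is in Section \ref{proof price}. For $k<k_0$ we have $\kappa_{k,\delta}\to1$, and Theorem \ref{main}(i) already gives the matching bound.

\section{The Multiple Maxima Case}

None of our results assumes a unique mode, and (\ref{valid}) covers each mode separately. One may instead wish to cover the set $\mathcal S$ of all modes at once.

\begin{proposition}\label{ties}
Replace $\tau_k(\delta)$ in (\ref{scheme}) by $\tau_k(\delta/(2k))$. The resulting set contains $\mathcal S$ with probability at least $1-\delta$.
\end{proposition}

This is proved at the end of Section \ref{proof coverage}. The new threshold is $\sqrt L+O(\sqrt{\log(k+1)})$, and the lower bounds remain true under the stronger requirement. Applying Theorem \ref{upper}(i) with $j=0$ and $t^2=2+2\log(k+1)$, we see that Corollary \ref{small k} also holds for simultaneous coverage.

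\section{Applications}

\subsection{Identifying a Single Winner}

For a fixed $p$ with a unique mode, $n_1^*\sim L/Z(p;p_2)$ as $\delta\to0$. This is the constant of \citet{shah2020} and \citet{jain2022}. To see the effect of the alphabet, let $p_2=\dots=p_A$ and $p_1=(1+\Delta)p_2$. Let $e_A$ be the expected maximum of $\lfloor A/2\rfloor$ independent standard normal variables, so that $e_A\sim\sqrt{2\log A}$ for large $A$. If $\Delta\to0$ and $n\sim wA/\Delta^2$, the central limit theorem gives $z_1(n)\to(\sqrt w-e_A)_+^2/4$. Hence,
$$n_1^*(p,\delta)\sim\frac{A}{\Delta^2}\Big(e_A+2\sqrt{\log(1/\delta)}\Big)^2.$$
The classical formula omits $e_A$. It is too small by a factor approaching $(1+1/\sqrt2)^2\approx2.9$ when $A=1/\delta$, and by an unbounded factor when $\log A\gg\log(1/\delta)$.

The test of \citet{hung2019} declares a winner when the two-sided binomial p-value of $(N_{[1]},N_{[2]})$ is at most $\delta$. By Chernoff's bound, this p-value is at most $2e^{-Z(N;N_{[2]})}$. By Theorem \ref{upper}(i), their test declares a winner with probability at least $1-6e^{-t^2}$ once $\sqrt{z_1(n)}\geq\sqrt{\log(2/\delta)}+4t$. Theorem \ref{lower} therefore shows that their test is first-order optimal among all valid schemes, uniformly over all distributions.

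\subsection{Sequential Benchmarks}

Suppose now that datasets are added one at a time. A stopping rule is \textit{$\delta$-correct} if, for every distribution with a unique mode, it stops almost surely and names the mode with probability at least $1-\delta$. We use the standard device of looking at the data on a nearly geometric grid. Let $n_j=\lceil e^{\sqrt j}\rceil$ and $\delta_j=\delta/(j(j+1))$ for $j\geq1$. Let $T$ be the first $n_j$ at which $\I_{\delta_j}(X^{n_j})$ is a singleton, and name its element.

\begin{theorem}\label{sequential}
The rule $T$ is $\delta$-correct. Let $\delta\to0$, and let $p$ vary with $\delta$ over distributions with a unique mode. Every $\delta$-correct rule has an expected sample size of at least $(1-o(1))n_1^*(p,\delta)$. If $\log\log n_1^*(p,\delta)=o(\log(1/\delta))$, then $\E T\leq(1+o(1))n_1^*(p,\delta)$.
\end{theorem}

The proof is in Section \ref{proof sequential}. The theorem extends the optimal constant of \citet{jain2022} from a fixed distribution to growing and infinite alphabets. It also covers the certification problem of \citet{ota2026}, including small modal probabilities. Indeed, if their target is not the unique mode, then naming it excludes a fixed mode. So $T$ is a valid certifier, and the proof of the lower bound applies to every certifier.

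\section{Conclusion}

We determine the number of datasets needed to narrow a comparison down to $k$ candidates, to first order as $\delta\to0$ and uniformly over all distributions. A single likelihood ratio scheme attains this number up to the factor $\kappa_{k,\delta}$, and this factor is the best possible.

Three limitations remain. The constants in (\ref{tau}) are conservative, and an exact calibration would be needed for use on small benchmarks. Our upper bounds control the size of the set with high probability, and not its expectation, which on a huge alphabet may be dominated by rare samples. Finally, for long lists $\kappa_{k,\delta}$ is optimal in the worst case over $p$, and other schemes may lose less at particular distributions.

\section{Proofs}

\subsection{Preliminaries}

We use the following elementary inequalities, valid for $0\leq y\leq c\leq x$:
\begin{gather}
D(y,c)\geq\max\Big\{\frac{(c-y)^2}{2c},\,(\sqrt c-\sqrt y)^2\Big\},\qquad D(x,c)\geq2(\sqrt x-\sqrt c)^2,\label{elem1}\\
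\sqrt y\log\frac cy\leq\frac{c-y}{\sqrt c}\leq\sqrt{2D(y,c)},\qquad\sqrt x\log\frac xc\leq\frac{x-c}{\sqrt c}.\label{elem2}
\end{gather}
The first line follows by differentiating in $y$ and $x$. The second follows from the first and from $\log w\leq(w-1)/\sqrt w$ for $w\geq1$.

For a nonnegative summable $x\neq0$ and $y\geq0$, let $c$ be the unique solution of
\begin{align}\label{balance}
c-y=\sum_u(x_u-c)_+.
\end{align}
Then $c>0$ and $c\geq y$. Put $a_u=\log\max\{x_u/c,1\}$ and $b=\log(c/y)$, with the convention $\infty\cdot0=0$. We call $c$ the \textit{level} of $(x;y)$, and $(a,b)$ its \textit{weights}. Only finitely many $a_u$ are nonzero.

\begin{proposition}\label{Zprop}
The function $Z$ has the following properties.
\begin{enumerate}[(i)]
\item The infimum in (\ref{Z}) is attained at the level $c$. Deleting entries $x_u\leq y$ does not change $Z$.
\item $Z$ is positively homogeneous, nondecreasing in $x$ and nonincreasing in $y$. Also, $Z(x;y)\leq\max_ux_u$.
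\item $\sqrt{D_-(y,c)}$ is $\sqrt2$-Lipschitz in each of $\sqrt y$ and $\sqrt c$, and $\sqrt{Z(x;y)}$ is $\sqrt2$-Lipschitz in $\sqrt y$.
\item $\sum_u(e^{a_u}-1)=1-e^{-b}$ and $\sum_ua_u\sqrt{x_u}\leq\sqrt{2Z(x;y)}$. In particular, $a_u\leq\log2$ and $\sum_ua_u^2x_u\leq2Z(x;y)$.
\item $Z(x';y')\geq\sum_ua_ux'_u-by'$ for all $(x';y')$, with equality at $(x;y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The objective in (\ref{Z}) has derivative $[(c-y)_+-\sum_u(x_u-c)_+]/c$, which gives (i). Part (ii) follows from the definition, with $c=\max_ux_u$ for the last claim. For $0<y<c$, the derivatives of $\sqrt{D(y,c)}$ in $\sqrt y$ and $\sqrt c$ are $-\sqrt y\log(c/y)/\sqrt D$ and $(c-y)/\sqrt{cD}$. By (\ref{elem2}), both are at most $\sqrt2$ in absolute value. Adding a nonnegative constant under the square root and taking an infimum preserve the Lipschitz bound in $\sqrt y$, which proves (iii). The identity in (iv) is (\ref{balance}) divided by $c$. By (\ref{elem2}) and (\ref{balance}), $\sum_ua_u\sqrt{x_u}\leq(c-y)/\sqrt c\leq\sqrt{2Z(x;y)}$. For (v), note that for every $c'>0$,
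$$D_+(x'_u,c')\geq a_ux'_u-c'(e^{a_u}-1),\qquad D_-(y',c')\geq-by'+c'(1-e^{-b}).$$
When we add these, the terms in $c'$ cancel by (iv). All are equalities at $(x,y,c)$.
\end{proof}

The empirical distribution of $n+1$ draws is the average of its leave-one-out versions. By Jensen's inequality, $\nu_k(n)/n$ is therefore nonincreasing. Its limit is $p_{k+1}$, since $\E\|N/n-p\|_2\leq n^{-1/2}$. By Proposition \ref{Zprop}(ii),
\begin{align}\label{mono}
z_k(n)/n\ \text{ is nondecreasing in $n$ and at most }1,\qquad\text{and so}\qquad n_k^*\geq L.
\end{align}

Let $\pi_\mu$ denote the Poisson distribution with mean $\mu$. If $W\sim\pi_m$ and $m$ is an integer, then $m$ is a median of $W$ \citep{choi1994}. Since $\E(m-W)_+=\frac12\E|W-m|\leq\frac12\sqrt m$, we have
\begin{align}\label{median}
\P(W\leq m)\geq1/2\qquad\text{and}\qquad\E(m-W\,|\,W\leq m)\leq\sqrt m.
\end{align}

\begin{proposition}\label{tails}
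The following tail bounds hold.
\begin{enumerate}[(i)]
\item Let $W$ be a Poisson variable, or let $W=\max_{u\in B}N_u$ for some $B\subseteq\X$. For $t>0$, each of the events $\sqrt W\geq\sqrt{\E W}+t$ and $\sqrt W\leq\sqrt{\E W}-t$ has probability at most $e^{-t^2}$.
\item For an integer $0\leq y\leq c$, we have $\pi_c([0,y])\geq\exp\big(-(\sqrt{D(y,c)}+1)^2\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Deleting one observation lowers $\max_{u\in B}N_u$ by zero or one, and these decrements sum to at most the maximum itself. For such self-bounding functions, Theorem 6.12 of \citet{boucheron2013} gives $\log\E e^{\theta W}\leq(e^\theta-1)\E W$ for all real $\theta$. Poisson variables satisfy this with equality. Part (i) follows from Chernoff's bound and (\ref{elem1}).

Part (ii) is immediate for $y=0$. Otherwise, $\pi_c(i)=\pi_y(i)e^{-D(y,c)}(c/y)^{i-y}$. By Jensen's inequality, (\ref{median}) and (\ref{elem2}),
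$$\pi_c([0,y])\geq\tfrac12e^{-D(y,c)-\sqrt y\log(c/y)}\geq\tfrac12e^{-D(y,c)-\sqrt{2D(y,c)}},$$
which implies the claim.
\end{proof}

Finally, we recall Poissonization. Extend the sample to an infinite sequence, and let $\tn\sim\pi_{n'}$ be independent of it. The counts $\tN_u$ in the first $\tn$ draws are independent, with $\tN_u\sim\pi_{n'p_u}$.

\subsection{Proof of Theorem \ref{coverage}}\label{proof coverage}

Fix a mode $s$ and an integer $K\geq1$. Add symbols of probability zero if $A<K+2$. Let $y(N)$ be the $(K+1)^{th}$ largest count among the symbols other than $s$, and put
$$Y(N)=\max\{N_s,y(N)\},\qquad V(N)=Z(N;Y(N)).$$

\begin{proposition}\label{null tail}
For every $t>0$, we have $\P\big(\sqrt{V(N)}\geq t+\sqrt{\log K}+7/2\big)\leq4e^{-t^2}$.
\end{proposition}

\begin{proof}
We first treat the Poissonized counts, with means $\mu=np$. Rank the symbols other than $s$ by their counts, breaking ties by a fixed enumeration, and let $R$ be the set of the first $K$. Condition on $R$ and on all counts outside $R\cup\{s\}$. This determines $y=y(\tN)$. The counts in $R\cup\{s\}$ remain independent. The law of $\tN_s$ is unchanged, and for $v\in R$ the law of $\tN_v$ is $\pi_{\mu_v}$ conditioned on $[y_v,\infty)$, for some $y_v\in\{y,y+1\}$.

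Put $c=\max\{\mu_s,y+1\}$ and $l=\lfloor c\rfloor$, so that $\mu_v\leq c$ and $y_v\leq l$. For an integer $x>c$, comparing the Poisson tails term by term gives
$$\frac{\pi_{\mu_v}([x,\infty))}{\pi_{\mu_v}([y_v,\infty))}\leq\prod_{i=l+1}^x\frac ci\leq\exp\Big(-\int_c^x\log\frac wc\,dw\Big)=e^{-D(x,c)}.$$
Thus, each $D_+(\tN_v,c)$ with $v\in R$ is stochastically dominated by a standard exponential variable. Write $Y=Y(\tN)$. If $c=\mu_s$, the same domination holds for $D_-(Y,c)\leq D_-(\tN_s,\mu_s)$, by Chernoff's bound. Otherwise, $D_-(Y,c)\leq D(y,y+1)\leq1$. In both cases, the variable
$$S=D_-(Y,c)+\sum_{v\in R}\big(D_+(\tN_v,c)-\log K\big)_+$$
satisfies, for $\theta\in(0,1)$,
$$\E e^{\theta S}\leq\frac1{1-\theta}\Big(1+\frac{\theta}{K(1-\theta)}\Big)^K\leq\exp\Big(\frac{2\theta}{1-\theta}\Big).$$
Taking $\theta=t/(t+\sqrt2)$ yields $\P(\sqrt S\geq t+\sqrt2)\leq e^{-t^2}$.

Next, choose $c'\geq c$ with $D(c',c)=\log K$. For $x\geq c'$ we have
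$$D(x,c)-D(x,c')-\log K=(x-c')\log(c'/c)\geq0.$$
Hence $D_+(x,c')\leq(D_+(x,c)-\log K)_+$ for all $x$. Further, Proposition \ref{Zprop}(iii) and (\ref{elem1}) give $\sqrt{D_-(Y,c')}\leq\sqrt{D_-(Y,c)}+\sqrt{\log K}$. The counts outside $R$ are at most $Y$, so we may delete them and then evaluate (\ref{Z}) at $c'$. This gives $\sqrt{V(\tN)}\leq\sqrt S+\sqrt{\log K}$, and therefore
\begin{align}\label{poisson tail}
\P\Big(\sqrt{V(\tN)}\geq t+\sqrt{\log K}+\sqrt2\Big)\leq e^{-t^2}.
\end{align}

We now return to a fixed sample size. Condition on a value of $N$ for which $w=\sqrt{V(N)}\geq t+\sqrt{\log K}+7/2$. Let $(a,b)$ be the weights of $(N;Y(N))$. On the event $\tn\leq n$ we have $Y(\tN)\leq Y(N)$, so Proposition \ref{Zprop}(v) gives
$$V(\tN)\geq w^2-U,\qquad U=\sum_ua_u(N_u-\tN_u)\geq0.$$
By exchangeability, (\ref{median}) and Proposition \ref{Zprop}(iv),
$$\E(U\,|\,N,\,\tn\leq n)\leq\sum_u\frac{a_uN_u}{\sqrt n}\leq\sum_ua_u\sqrt{N_u}\leq\sqrt2\,w.$$
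By (\ref{median}) and Markov's inequality, with conditional probability at least $1/4$ we have
$$V(\tN)\geq w^2-2\sqrt2\,w\geq(w-2)^2,$$
where the last step uses $w\geq7/2$. The event in (\ref{poisson tail}) then occurs, which proves the proposition.
\end{proof}

Suppose that $s\notin\I_\delta(X^n)$, so that $N_s\leq N_{[\hat k+1]}$. Let $j=\lceil\log_2\hat k\rceil$ and $K=2^j$. Then $\hat k\leq K<2\hat k$ and $\log_2(8\hat k)\geq j+2$. For this $K$ we have $Y(N)\leq N_{[\hat k+1]}$, and so
$$\sqrt{V(N)}\geq\tau_{\hat k}(\delta)\geq\sqrt{\log\frac{3(j+2)^2}{\delta}}+\sqrt{\log K}+\frac72.$$
By Proposition \ref{null tail} and a union bound over $j\geq0$, this has probability at most $\frac43\delta\sum_{j\geq0}(j+2)^{-2}<\delta$. This proves Theorem \ref{coverage}.

For Proposition \ref{ties}, fix for each $K=2^j$ a collection of $\min\{|\mathcal S|,K+1\}$ modes. A set of size at most $K$ that misses some mode must miss one in this collection. A union bound over the collection costs a factor $K+1\leq2\hat k$, which the modified threshold absorbs. \qed

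\subsection{Proof of Theorem \ref{upper}}\label{proof upper}

Write $z=z_k(n)$. We may assume that $\sqrt z\geq4t$. Put $\bar y=(\sqrt{\nu_k(n)}+t)^2$, and let $H$ be the number of symbols $u>k$ with $N_u>\bar y$. Multinomial counts satisfy $\P(N_u\leq\bar y\text{ for all }u\in B)\leq\prod_{u\in B}\P(N_u\leq\bar y)$ \citep{mallows1968}. Together with Proposition \ref{tails}(i), this gives
$$\sum_{i\geq1}\P(N_{i(k+1)}>\bar y)\leq-\log\P\big(\max_iN_{i(k+1)}\leq\bar y\big)\leq-\log(1-e^{-t^2})\leq2e^{-t^2}.$$
Each of the symbols $i(k+1),\dots,i(k+1)+k$ has probability at most $p_{i(k+1)}$. Hence $\E H\leq2(k+1)e^{-t^2}$, and
\begin{align}\label{H}
\P(H>j)\leq2\,\frac{k+1}{j+1}\,e^{-t^2}.
\end{align}

Let $(a,b)$ be the weights of $(np;\bar y)$, and put $\bar z=Z(np;\bar y)$. By Proposition \ref{Zprop}(iii), $\sqrt{\bar z}\geq\sqrt z-\sqrt2\,t\geq2t$. The variable
$$G=\sum_va_vN_v-b\bar y=\sum_{i=1}^na_{X_i}-b\bar y$$
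has mean $\bar z$. The summands $a_{X_i}$ are independent and nonnegative, and their second moments sum to at most $2\bar z$ by Proposition \ref{Zprop}(iv). Using $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, we obtain $\E e^{-\theta(G-\bar z)}\leq e^{\theta^2\bar z}$ for $\theta>0$. Thus, with probability at least $1-e^{-t^2}$,
\begin{align}\label{G}
G\geq\bar z-2t\sqrt{\bar z}\geq(\sqrt{\bar z}-2t)^2\geq(\sqrt z-4t)^2.
\end{align}
With probability at least $1-\beta$, both $H\leq j$ and (\ref{G}) hold. On this event $N_{[k+j+1]}\leq\bar y$, so $Z(N;N_{[k+j+1]})\geq G$ by Proposition \ref{Zprop}(v). This proves (i).

For (ii), define
$$\CC(X^n)=\{1,\dots,k\}\cup\Big\{u>k\;\Big|\;\sum_va_vN_v-bN_u<L\Big\}.$$
On the same event $G\geq L$, so $|\CC(X^n)|\leq k+H\leq k+j$. To check validity, let $u>k$ be a mode of some distribution $q$. We have $a_u=0$, since $np_u\leq\nu_k(n)\leq\bar y$. By Proposition \ref{Zprop}(iv),
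$$\E_q\exp\Big(\sum_va_vN_v-bN_u\Big)=\Big(1+\sum_vq_v(e^{a_v}-1)-q_u(1-e^{-b})\Big)^n\leq1.$$
Markov's inequality gives $\P_q(u\notin\CC(X^n))\leq\delta$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{proof lower}

\begin{proposition}\label{class}
Let $B\subseteq\X$ be nonempty, and put $\nu=\E\max_{u\in B}N_u$ and $z=Z(np;\nu)$. If $t\geq1$ and $\sqrt z\leq\sqrt L-8t$, then every $\delta$-valid scheme satisfies $\P(\CC(X^n)\cap B=\emptyset)\leq5e^{-t^2}$.
\end{proposition}

\begin{proof}
\textit{Step 1: Poissonization.} Let $n'=(\sqrt n+t)^2$, $\rho=n'/n$ and $\mu=n'p$. By Proposition \ref{tails}(i), $\P(\tn<n)\leq e^{-t^2}$. Define
$$\psi(\tN)=\P\big(\tn\geq n\text{ and }\CC(X^n)\cap B=\emptyset\;\big|\;\tN\big).$$
Given the counts, the draws are in uniformly random order, so the function $\psi$ does not depend on the means. By validity, $\psi$ has expectation at most $\delta$ under every summable vector of Poisson means whose maximum is attained in $B$.

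\textit{Step 2: lowering the leading symbols.} Let $c$ and $(a,b)$ be the level and weights of $(\mu;\rho\nu)$. Then $\mu_u\leq\rho\nu\leq c$ for all $u\in B$. Write
$$z'=\rho z=z_-+z_+,\qquad z_-=D(\rho\nu,c),\qquad z_+=\sum_vD_+(\mu_v,c).$$
Since $z\leq n$ and $\nu\leq n$, we have $\sqrt{z'}\leq\sqrt z+t$ and $\sqrt{\rho\nu}\leq\sqrt\nu+t$. The log-likelihood ratio of the means $\mu_v$ against the means $\min\{\mu_v,c\}$ is
$$\Lambda=z_++\sum_va_v(\tN_v-\mu_v),$$
and it involves only counts outside $B$. Its variance is at most $2z'$, and $0\leq a_v\leq1$. Bernstein's inequality therefore gives $\P(\Lambda>\lambda)\leq e^{-t^2}$ for $\lambda=z_++2t\sqrt{z'}+t^2$. With $\psi'=\psi\cdot\mathbf 1\{\Lambda\leq\lambda\}$, we obtain
\begin{align}\label{reduce}
\P(\CC(X^n)\cap B=\emptyset)\leq\E\psi'+2e^{-t^2}.
\end{align}

\textit{Step 3: raising one symbol of $B$.} For $u\in B$, let $h_u(i)$ be the expectation of $\psi'$ when $\tN_u$ is set to $i$ and the other counts keep their laws. Give $u$ the mean $c$, and every other $v$ the mean $\min\{\mu_v,c\}$. This makes $u$ a mode, so a change of measure gives $\sum_i\pi_c(i)h_u(i)\leq e^\lambda\delta$. Put $F_u=\{i\;|\;h_u(i)\leq e^{-2t^2}\}$. By Markov's inequality, the complement $\bar F_u$ satisfies $\pi_c(\bar F_u)\leq e^{\lambda+2t^2-L}$.

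Let $y=\lfloor(\sqrt\nu-t)_+^2\rfloor$. Then $0\leq\sqrt{\rho\nu}-\sqrt y\leq2t+1$, so Proposition \ref{Zprop}(iii) gives $\sqrt{D(y,c)}+1\leq\sqrt{z_-}+6t$. Moreover,
$$\lambda+3t^2+(\sqrt{z_-}+6t)^2\leq z'+14t\sqrt{z'}+40t^2\leq(\sqrt z+8t)^2\leq L.$$
By Proposition \ref{tails}(ii), it follows that
\begin{align}\label{NP}
\pi_c(\bar F_u)\leq e^{-t^2}\pi_c([0,y])\qquad\text{for all }u\in B.
\end{align}

\textit{Step 4: combining the symbols of $B$.} We claim that
\begin{align}\label{none}
\P(\tN_u\notin F_u\text{ for all }u\in B)\leq2e^{-t^2}.
\end{align}
Suppose first that $\sqrt\nu\geq t$. The ratio $\pi_{\mu_u}(i)/\pi_c(i)$ is nonincreasing in $i$. By (\ref{NP}) and the Neyman--Pearson lemma, $\pi_{\mu_u}(\bar F_u)\leq\pi_{\mu_u}([0,y])$. By independence and Proposition \ref{tails}(i), the left side of (\ref{none}) is at most
$$\P\big(\max_{u\in B}\tN_u\leq y\big)\leq\P\big(\max_{u\in B}N_u\leq y\big)+\P(\tn<n)\leq2e^{-t^2}.$$
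If $\sqrt\nu<t$, then $y=0$. Since $\pi_{\mu_u}\leq e^c\pi_c$, (\ref{NP}) gives $\pi_{\mu_u}(\bar F_u)\leq e^{-t^2}$ for each $u\in B$, and (\ref{none}) follows again.

Let $f_u=\P(\tN_u\in F_u)$. For every $B'\subseteq B$, the definition of $F_u$ gives
$$\E\psi'\leq\P(\tN_u\notin F_u\text{ for all }u\in B')+e^{-2t^2}\sum_{u\in B'}f_u.$$
If $\sum_{u\in B}f_u\leq t^2$, take $B'=B$ and use (\ref{none}). Otherwise, choose a finite $B'$ with $t^2\leq\sum_{u\in B'}f_u\leq t^2+1$. The first term is then at most $e^{-t^2}$, by independence. In both cases $\E\psi'\leq2e^{-t^2}+(t^2+1)e^{-2t^2}\leq3e^{-t^2}$. Together with (\ref{reduce}), this completes the proof.
\end{proof}

For $i=1,\dots,k+1$, let $B_i=\{i,\,i+(k+1),\,i+2(k+1),\dots\}$. The probabilities in $B_i$ dominate those in $B_{k+1}$ term by term. Thinning the counts in $B_i$ therefore produces a copy of the counts in $B_{k+1}$, and so $\E\max_{u\in B_i}N_u\geq\nu_k(n)$. As $Z$ is nonincreasing in its second argument, Proposition \ref{class} applies to each $B_i$. The classes are disjoint, so $\CC(X^n)$ misses at least $(k+1-|\CC(X^n)|)_+$ of them. Taking expectations proves Theorem \ref{lower}. \qed

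\subsection{Proof of Theorem \ref{main} and its Corollaries}\label{proof main}

Let $t=\epsilon\sqrt L/32$ and $\eta=e^{-t^2/4}$, so that $c_0=1/4096$. We take $C_0$ large enough that $t\geq2$. Then $6e^{-t^2}\leq\eta^2$ and $n_k^*\geq L\geq2/\epsilon$.

If $n\leq(1-\epsilon)n_k^*$ and $n_k^*$ is finite, then (\ref{mono}) gives $z_k(n)\leq nL/(n_k^*-1)\leq(1-\epsilon/2)L$. If $n_k^*=\infty$, it gives $z_k(n)=0$. In both cases $\sqrt{z_k(n)}\leq\sqrt L-8t$. By Theorem \ref{lower}, $\E(k+1-|\CC(X^n)|)_+\leq\eta^2(k+1)$. This bound and Markov's inequality give (i).

For the upper bounds, take $j=\lfloor\eta k\rfloor$ in Theorem \ref{upper}, so that $\beta\leq6e^{-t^2}/\eta\leq\eta$. If $n\geq(1+\epsilon)n_k^*$, then (\ref{mono}) gives $\sqrt{z_k(n)}\geq(1+0.4\epsilon)\sqrt L\geq\sqrt L+4t$. This proves (ii). Under the assumption of (iii) we similarly have $\sqrt{z_k(n)}\geq(1+0.4\epsilon)(\sqrt L+\sqrt{\log k})$. Using $\sqrt{L+x}\leq\sqrt L+x/(2\sqrt L)$ and $\log\log_2(16k)=O(1+\sqrt{\log k})$ in (\ref{tau}), we get
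$$\tau_{k+j}(\delta)\leq\tau_{2k}(\delta)\leq\Big(1+\frac{C_1}{\sqrt L}\Big)\big(\sqrt L+\sqrt{\log k}\big)$$
for a universal $C_1$. If $C_0\geq16C_1^2$, then $C_1/\sqrt L\leq\epsilon/4$. Since $4t=\epsilon\sqrt L/8$, we conclude that $\sqrt{z_k(n)}\geq\tau_{k+j}(\delta)+4t$. This proves (iii).

For Corollary \ref{small k}, take $\epsilon=C_2\sqrt{\log(k+1)/L}$, with $C_2$ so large that $\epsilon^2L\geq C_0$ and $\eta\leq(k+1)^{-2}$. Then $(1-\eta)(k+1)>k$, $(1+\eta)k<k+1$ and $\kappa_{k,\delta}=1+O(\epsilon)$. The claim follows from (i) and (iii).

For Corollary \ref{expected}, validity gives $K\geq1-\delta\geq1-\eta$, so $k\geq1$. The claim is trivial if $k\geq A$. Otherwise, $K<(1-\eta)(k+1)$, so (i) implies $n>(1-\epsilon)n_k^*$. Hence (iii) applies at the sample size $n'$. \qed

\subsection{Proof of Theorem \ref{price}}\label{proof price}

Let $r=\lceil1/\epsilon\rceil$, and choose $t$ such that $(r+2+2^r)e^{-t^2/2}\leq\epsilon/4$. Put $m=\lfloor k/r\rfloor$ and
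$$g=\sqrt{2L}-2t,\qquad h=\sqrt{2\log m}-t.$$
We choose $k_0$ and $\delta_0$ so that $g,h>0$. Fix $r$ disjoint blocks of $m$ symbols in $\{1,\dots,k\}$, and let $J$ contain one symbol from each block. We call the symbols $k+1,\dots,4k$ \textit{low}. For a large parameter $M$, define
$$\mu^J_v=\begin{cases}M+(g+h)\sqrt M&v\in J,\\M+g\sqrt M&v\leq k,\ v\notin J,\\M&v\text{ is low},\end{cases}$$
and give all other symbols mean zero. The total $n'=\sum_v\mu_v^J$ does not depend on $J$, and the distributions $p^J=\mu^J/n'$ are relabelings of each other. Set $n=\lfloor n'-M^{2/3}\rfloor$. All limits below are as $M\to\infty$, with the other parameters fixed.

\textit{No scheme succeeds with $n$ observations.} Poissonize with mean $n'$, so that $\P(\tn<n)\to0$. Let $\bar P$ be the law of the counts when $J$ is chosen uniformly. For a low symbol $u$, let $Q_u$ be the law with mean $M+g\sqrt M$ on $\{1,\dots,k,u\}$ and mean $M$ on the other low symbols. Then $u$ is a mode under $Q_u$, so a valid scheme excludes it with probability at most $\delta$. Hence, averaging over $J$,
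\begin{align}\label{exclude}
\P(u\notin\CC(X^n))\leq e^{-t^2/2}+\bar P\Big(\frac{d\bar P}{dQ_u}\geq\frac{e^{-t^2/2}}\delta\Big)+\P(\tn<n).
\end{align}
The standardized counts $(\tN_v-M)/\sqrt M$ are asymptotically normal. As functions of these, the Poisson likelihood ratios converge to the normal ones, uniformly on bounded sets. Therefore, for each $J$, the ratio $d\bar P/dQ_u$ converges in distribution to
$$\Gamma=e^{g^2/2+g\xi_0}\prod_{i=1}^r\Big(\frac1me^{h^2/2+h\xi_i}+W_i\Big).$$
Here $\xi_0,\dots,\xi_r$ are standard normal. The variable $W_i\geq0$ is the contribution of the $m-1$ symbols of block $i$ outside $J$. The $W_i$ are independent, with mean $(m-1)/m$.

Suppose that $\xi_i\leq t$ for all $i$. Since $(h+t)^2/2=\log m$ and $(g+t)^2/2\leq L-3t^2/2$, we then have $\Gamma\leq\delta^{-1}e^{-3t^2/2}\prod_i(1+W_i)$. By Markov's inequality,
$$\P\big(\Gamma\geq e^{-t^2/2}/\delta\big)\leq(r+1)e^{-t^2/2}+2^re^{-t^2}.$$
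So the right side of (\ref{exclude}), which does not depend on the scheme, is at most $\epsilon/3$ for large $M$. A set of size at most $2k$ excludes at least a third of the low symbols. Hence $\P(|\CC(X^n)|\leq2k)\leq\epsilon$ on average over $J$, and thus for some $J$.

\textit{The value of $n_k^*$.} Define $\sigma$ by $\sigma(g+h)=\sqrt{2L(1+1/r)}+2$. Put $n_0=\lceil\sigma^2n'\rceil$ and $M_0=\sigma^2M$. At sample size $n_0$, the symbols in $J$ have mean count $M_0+\sigma(g+h)\sqrt{M_0}+O(1)$. The maximum in (\ref{nstar}) involves at most three symbols of positive probability, all of them low. Bounding their largest deviation by the root of the sum of squared deviations gives $\nu_k(n_0)\leq M_0+\sqrt{3M_0}+O(1)$. We keep only the $r$ largest entries in $Z$ and expand $D$ to second order. This yields
$$\liminf z_k(n_0)\geq\frac r{r+1}\cdot\frac{\big(\sigma(g+h)-\sqrt3\big)^2}2>L.$$
Thus $n_k^*\leq n_0$ for large $M$, and $\liminf n/n_k^*\geq\sigma^{-2}$. Since $m\geq k/(2r)$,
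$$\frac1\sigma\geq\frac{\sqrt{2L}+\sqrt{2\log k}-3t-\sqrt{2\log(2r)}}{\sqrt{2L(1+1/r)}+2}.$$
As $L\to\infty$, the square of the right side divided by $\kappa_{k,\delta}$ tends to $r/(r+1)>1-\epsilon$, uniformly in $k$. Taking $\delta_0$ small enough completes the proof. \qed

\subsection{Proof of Theorem \ref{sequential}}\label{proof sequential}

By Theorem \ref{coverage}, the error probability of $T$ is at most $\sum_j\delta_j=\delta$. If the mode is unique, then $Z(N;N_{[2]})$ grows linearly in $n$ almost surely, so $T$ is finite.

Write $n^*=n_1^*(p,\delta)$ and fix $\epsilon\in(0,1)$. Given a $\delta$-correct rule, consider the scheme that returns its answer if it stops by time $n=\lfloor(1-\epsilon)n^*\rfloor$, and returns $\X$ otherwise. This scheme is $\delta$-valid. By Theorem \ref{main}(i) with $k=1$, the rule stops by time $n$ with probability $o(1)$. This gives the lower bound.

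For the upper bound, consider a look $n_j=wn^*$ with $w\geq1+\epsilon$. By (\ref{mono}), $z_1(n_j)\geq wL$. Since $j\leq\log^2n_j$ and $\log\log n_j\leq\log\log n^*+\log w$, we have, uniformly in $w$,
$$\tau_1(\delta_j)\leq\sqrt L+2\sqrt{\log\log n_j}+O(1)=\sqrt L+o(\sqrt{wL}).$$
Also, $\sqrt{wL}-\sqrt L\geq\epsilon\sqrt{wL}/4$. For small $\delta$, Theorem \ref{upper}(i) therefore applies with $t=\epsilon\sqrt{wL}/20$, and gives $\P(T>n_j)\leq6e^{-\epsilon^2wL/400}$. We have $n_{j+1}/n_j\to1$ and $n^*\geq L$. So, for small $\delta$ and every $n\geq(1+\epsilon)^2n^*$, there is a look in $[n/(1+\epsilon),n]$. Hence,
$$\E T\leq(1+\epsilon)^2n^*+1+\sum_{n\geq1}6\exp\Big(-\frac{\epsilon^2Ln}{800n^*}\Big)=\big((1+\epsilon)^2+o(1)\big)n^*.$$
Since $\epsilon$ is arbitrary, the theorem follows. \qed

\end{document}
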